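\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm,amssymb,amsmath,natbib}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\MGIG}{\mathrm{MGIG}}
\newcommand{\HGIG}{\mathrm{HGIG}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Pf}{Pf}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Mixture representations of the matrix generalized inverse Gaussian with applications to rejection-free simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The matrix generalized inverse Gaussian, $\MGIG(p,A,B)$, is a family of distributions on $d\times d$ positive-definite matrices with the Wishart and inverse Wishart as limiting cases. Pe\~na and Jauch found mixture representations for the scalar case, used them to simulate without rejection for half-integer $p$, and asked for matrix analogues. This article gives three. The first builds the complex Hermitian version of order $\pm1/2$ from a Gaussian matrix and $d$ random signs. The second lowers a half-integer order of the Hermitian version through a finite mixture of gamma distributions. The third turns one draw from a continuous mixture of Hermitian distributions into two independent draws from the real MGIG. It leads to an exact, rejection-free sampler for the real MGIG for every $p\in\R$ and all positive-definite $A$ and $B$. The worst-case cost is $O(d^3\log^2 d)$, uniformly in the parameters, in a real-arithmetic model whose primitives include spectral decompositions, certain univariate integrals, and inversion of explicit univariate distribution functions.
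\end{abstract}

\section{Introduction}

The matrix generalized inverse Gaussian distribution $\MGIG(p,A,B)$ has an order $p\in\R$ and two real positive-definite $d\times d$ parameters $A$ and $B$. Its probability density function (PDF) on real symmetric positive-definite matrices is
$$
f(X)\propto(\det X)^{p-(d+1)/2}\exp\left\{-\tr(AX+BX^{-1})/2\right\}.
$$
For $d=1$, it is the generalized inverse Gaussian (GIG). We also use its complex counterpart $\HGIG(q,A,B)$, in which $A$, $B$, and the random matrix are Hermitian positive-definite:
$$
f(Z)=\mathcal Z_q(A,B)^{-1}(\det Z)^{q-d}\exp\left\{-\tr(AZ+BZ^{-1})\right\}.
$$

The MGIG goes back to \citet{bbjj}, and its connections with the Wishart distribution were developed by \citet{butler} and \citet{lw}. In Bayesian computation, it is the full conditional distribution of a Gaussian covariance matrix that has a Wishart prior.

Simulating from the MGIG is much harder than simulating from the GIG. For $|p|>(d-1)/2$, it is the law of an infinite continued fraction of Wishart matrices \citep{bernadac}. When one matrix parameter has rank one, the problem reduces to the scalar case \citep{mw,fang}. For parameters of full rank, the usual tools are importance sampling \citep{fb} and Gibbs sampling \citep{hamura}, which do not return independent exact draws. In the scalar case, \citet{pj} derived two mixture representations and a rejection-free sampler for half-integer orders. Their sampler rests on the inverse Gaussian generator of \citet{msh}. They closed by asking whether the matrix distribution has analogous representations.

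This article answers that question. Section~\ref{sec:half} extends the generator of \citet{msh} to Hermitian matrices and gives a recursion in the order. Together, these results simulate the HGIG of any half-integer order without rejection, special functions, or numerical integration. Section~\ref{sec:real} connects the real and Hermitian families and contains the main result, Proposition~\ref{prop:main}. In the cost model below, the real MGIG can be simulated exactly and without rejection for all $p$, $A$, and $B$, at a worst-case cost of $O(d^3\log^2d)$. Up to the logarithmic factor, this is the order of the usual Wishart sampler. We know of no earlier rejection-free sampler for full-rank parameters in general dimension.

Several ingredients come from other areas. The link between the two families uses an identity of \citet{bl} for singular values of real Gaussian matrices. The reduction of eigenvector sampling to interlacing arrays follows \citet{lmv}. The recursive way in which we sample these arrays adapts the nested dissection that \citet{wilson} used for planar graphs. Proofs and pseudocode are in the appendix.

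\subsection{Notation and cost model}\label{sec:model}

We write $\mathrm{Gamma}(\alpha,\beta)$ for the gamma distribution with shape $\alpha$ and rate $\beta$, and $\Delta(x)=\prod_{i<j}(x_j-x_i)$. Real parts of matrices are taken entrywise. With $K_\nu$ the modified Bessel function of the second kind, let
$$
\phi_\nu(z)=\int_0^\infty\lambda^{-\nu-1}e^{-1/\lambda-z\lambda}\dd\lambda=2z^{\nu/2}K_\nu(2\sqrt z),\qquad\text{so that }\phi_\nu'=-\phi_{\nu-1}.
$$
In both families, matrix inversion changes the parameters from $(p,A,B)$ to $(-p,B,A)$, and the congruence $X\mapsto gXg^*$ changes them to $(p,(g^*)^{-1}Ag^{-1},gBg^*)$. We can therefore reduce $(A,B)$ to $(I,\Omega^2)$ or to $(\Omega,\Omega)$, where $\Omega=\diag(\omega_1,\dots,\omega_d)$ contains the positive square roots of the eigenvalues of $AB$.

We call a sampler \emph{rejection-free} if it has no accept-reject loop and its number of steps has a deterministic bound. Costs are counted in exact real arithmetic, as follows.
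\begin{itemize}
\item An arithmetic operation, a comparison, or a uniform or normal draw costs one unit. So does evaluating an elementary function, $K_\nu$, or the cumulative distribution function (CDF) of a scalar GIG.
\item A spectral decomposition of a $d\times d$ Hermitian matrix costs $d^3$.
\item A univariate integral of the form \eqref{eq:integral} below, whose integrand has $O(d)$ terms, costs $d$.
\item An \emph{inversion}, meaning the solution of $F(x)=u$ for a continuous univariate CDF $F$, costs as much as one evaluation of $F$ by the preceding operations.
\end{itemize}
On a computer, the last three operations are numerical, and their cost depends on the precision. No integral of dimension greater than one is available in this model. In particular, one cannot simply invert the conditional CDFs of the entries of $X$.

\section{The Hermitian distribution with half-integer order}\label{sec:half}

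A quadratic transformation of an inverse Gaussian variable is a squared normal variable \citep{shuster}. \citet{msh} reverse the transformation by choosing one of two roots at random. Our first result is a matrix version of both statements. There are now $2^d$ roots.

\begin{proposition}\label{prop:msh}
Let $q=\pm1/2$. Let $H$ be a Hermitian matrix with PDF proportional to $\exp\{-\tr(\Omega H^2)\}$, so that its entries on and above the diagonal are independent Gaussians.
\begin{enumerate}
\item[(a)] If $Z\sim\HGIG(q,\Omega,\Omega)$, then $Z+Z^{-1}-2I=_dH^2$.
\item[(b)] Write $H^2=U\diag(y)U^*$ with $0<y_1<\dots<y_d$. Draw signs $\epsilon\in\{-1,1\}^d$ with probability proportional to
\begin{equation}\label{eq:signs}
\prod_{j}\frac{1+2q\theta_j}{2}\ \prod_{i<j}\frac{\theta_j-\theta_i}{\theta_j+\theta_i},\qquad\theta_j=\epsilon_j\sqrt{\frac{y_j}{y_j+4}}.
\end{equation}
Then $U\diag\{(1+\theta_j)/(1-\theta_j)\}U^*\sim\HGIG(q,\Omega,\Omega)$.
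\item[(c)] The signs can be drawn with $d$ uniform variables and $O(d^3)$ arithmetic operations.
\end{enumerate}
\end{proposition}

The signs are dependent. Part (c) holds because the second product in \eqref{eq:signs} is a Pfaffian, and it remains one after any of the signs are averaged out.

For the other half-integer orders, define polynomials by
$$
P_0(t)=1,\qquad P_{m+1}(t)=2t\int_t^\infty e^{-2(s-t)}P_m(s)\dd s.
$$
For a Hermitian matrix $\Theta$ with eigenvalues $t_1,\dots,t_d$, let $D_n(\Theta)=\det[P_{n+k-1}(t_j)]_{j,k=1}^d/\Delta(t)$. This is a symmetric polynomial in the eigenvalues.

\begin{proposition}\label{prop:rec}
Let $q=n+1/2$ for an integer $n\ge1$. For $u\in\C^d$,
$$
D_n(\Omega+uu^*)=\sum_{\kappa}\rho_\kappa\prod_i|u_i|^{2\kappa_i},\qquad\rho_\kappa\ge0,
$$
where $\kappa$ ranges over vectors of nonnegative integers with sum at most $n$. Draw $\kappa$ with probability proportional to $\rho_\kappa\prod_i\kappa_i!\,2^{-\kappa_i}$. Given $\kappa$, draw independent $u_i$ with uniform phases and $|u_i|^2\sim\mathrm{Gamma}(\kappa_i+1,2)$, and set
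\begin{equation}\label{eq:w}
w_i=u_i\left\{2\omega_i\left(1+\sum_l\frac{|u_l|^2}{\omega_i+\omega_l}\right)\right\}^{1/2}.
\end{equation}
If $Z\mid w\sim\HGIG(q-1,I,\Omega^2+ww^*)$, then $Z\sim\HGIG(q,I,\Omega^2)$.
\end{proposition}

After $n$ such steps, each followed by a diagonalization, we reach Proposition~\ref{prop:msh}. Negative orders follow by inverting the matrix. The resulting sampler needs only normal, gamma, and uniform variables, arithmetic, square roots, and spectral decompositions. For $q=3/2$, we have $D_1(\Omega+uu^*)=\det\Omega\,(1+\sum_i|u_i|^2/\omega_i)$, and the cost is $O(d^3)$. In general, the mixture has up to $\binom{d+n}{n}$ components, so this recursion is meant for small $|q|$. The method of the next section has no such restriction.

\section{Exact sampling of the real distribution for all $p$}\label{sec:real}

Two real symmetric matrices have $d^2+d$ coordinates. So do one Hermitian matrix and one real vector. The next representation passes from the second pair of objects to the first.

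\begin{proposition}\label{prop:pair}
Let $p\in\R$, and let $A$ and $B$ be real and positive definite. Draw $w\in\R^d$ from the PDF
\begin{equation}\label{eq:mix}
f(w)\propto\det(B+ww^\top)^{-p-1/2}\,\mathcal Z_{2p}(A,B+ww^\top),
\end{equation}
which is proper, and draw $Z\mid w\sim\HGIG(2p,A,B+ww^\top)$. Put $S=\operatorname{Re}Z$ and $R=\operatorname{Re}(Z^{-1})$, and define
\begin{gather*}
L=B^{-1/2}(B^{1/2}RB^{1/2})^{1/2}B^{-1/2},\\
T=R+Lww^\top L,\qquad M=I-(S^{1/2}TS^{1/2})^{-1}.
\end{gather*}
Almost surely, $M=U\diag(h_j^2)U^\top$ with $U$ orthogonal and $0<h_1<\dots<h_d<1$. Draw signs $\epsilon$ with probability proportional to $|\Delta(\epsilon_1h_1,\dots,\epsilon_dh_d)|$, and let $H=U\diag(\epsilon_jh_j)U^\top$. Then
$$
X_+=S^{1/2}(I+H)S^{1/2}\qquad\text{and}\qquad X_-=S^{1/2}(I-H)S^{1/2}
$$
are independent $\MGIG(p,A,B)$ matrices.
\end{proposition}

In particular, the average of two independent copies of a real MGIG is the real part of a continuous mixture of HGIGs. The update from $B$ to $B+ww^\top$ plays the role of the update from $b$ to $b+2y$ in Proposition~1 of \citet{pj}.

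Although \eqref{eq:mix} contains a matrix normalizing constant, it is tractable. As a PDF for the eigenvalues of $A(B+ww^\top)$, it is a single determinant. These eigenvalues can be drawn one at a time, and their conditional CDFs have the form
\begin{equation}\label{eq:integral}
\int_{x_0}^{x}\psi(z)\,z^{-p-1/2}\prod_{i=1}^d|z-\omega_i^2|^{-1/2}\dd z,\qquad\psi\in\operatorname{span}(\phi_{2p},\dots,\phi_{2p+d-1}).
\end{equation}

It remains to simulate a Hermitian distribution of arbitrary order. When $A=I$, the eigenvalues of $Z^{-1}$ have conditional CDFs that are linear combinations of scalar GIG CDFs. Given the eigenvalues, the eigenvectors have a Harish-Chandra--Itzykson--Zuber distribution. \citet{lmv} gave approximate polynomial-time samplers for this distribution. The next result gives an exact one in our model.

\begin{proposition}\label{prop:orbit}
Let $0<\lambda_1<\dots<\lambda_d$ and $c\in\R^d$. Consider the distribution on Hermitian matrices $Y$ with eigenvalues $\lambda$ whose density with respect to the unitarily invariant measure is proportional to $\exp\{-\sum_kc_kY_{kk}\}$. In the model of Section~\ref{sec:model}, it has an exact, rejection-free sampler of cost $O(d^3\log^2(2d))$. The sampler uses $O(d^2)$ uniform variables and $d(d-1)/2$ inversions of piecewise elementary CDFs.
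\end{proposition}

Combining these steps gives the main result.

\begin{proposition}\label{prop:main}
For every $d\ge1$, every $p\in\R$, and all real positive-definite $A$ and $B$, Algorithm~\ref{alg:real} is rejection-free and returns two independent $\MGIG(p,A,B)$ matrices. It uses $O(d^2)$ uniform and normal variables, $O(1)$ spectral decompositions, and at most $d(d+3)/2$ inversions. With probability one, its total cost in the model of Section~\ref{sec:model} is at most $C_0\,d^3\log^2(2d)$, where $C_0$ does not depend on $d$, $p$, $A$, or $B$.
\end{proposition}

Repeated eigenvalues of $AB$ are allowed. When $2p$ is a half-integer, $Z$ can instead be drawn as in Section~\ref{sec:half}, and at most $d$ inversions remain.

\section{Conclusions}

The scalar construction of \citet{pj}, an inverse Gaussian base case together with a recursion in the order, has a closed-form counterpart for Hermitian matrices. The real family is tied to the Hermitian family of twice the order by a rank-one mixture. This link reduces exact simulation of any real MGIG with positive-definite parameters to linear algebra and explicit univariate distributions.

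Our bounds count exact operations. We have not analyzed bit complexity or run numerical experiments, and the determinants involved can be ill-conditioned. A stable floating-point implementation is left for future work.

\appendix

\section{Appendix}

Section~\ref{app:aux} collects known tools in the form that we need. Section~\ref{app:proofs} proves the propositions, and Section~\ref{app:alg} gives pseudocode.

\subsection{Auxiliary results}\label{app:aux}

The first lemma is the usual chain rule for determinantal densities \citep{borodin,hkpv}.

\begin{lemma}\label{lem:chain}
Let $(\xi_1,\dots,\xi_n)$ have a density with respect to a product of Lebesgue or counting measures.
\begin{enumerate}
\item[(a)] Suppose that the density is proportional to $\det[f_{jk}(\xi_j)]$, with integrable entries. Form $\Gamma$ by evaluating the first $j-1$ rows at $\xi_1,\dots,\xi_{j-1}$ and integrating the other rows. Given these values, $\xi_j$ has density $\sum_kf_{jk}(\cdot)(\Gamma^{-1})_{kj}$.
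\item[(b)] Suppose that the factor measures are equal and the density is proportional to $\det[f_i(\xi_j)]\det[g_i(\xi_j)]$, with every $f_ig_j$ integrable. Let $\Gamma_{ij}=\int f_ig_j$, and define
$$
\mathsf K_0(x,y)=\sum_{i,j}f_i(x)(\Gamma^{-1})_{ji}\,g_j(y),\qquad
\mathsf K_l(x,y)=\mathsf K_{l-1}(x,y)-\frac{\mathsf K_{l-1}(x,\xi_l)\mathsf K_{l-1}(\xi_l,y)}{\mathsf K_{l-1}(\xi_l,\xi_l)}.
$$
Given $\xi_1,\dots,\xi_l$, the variable $\xi_{l+1}$ has density $\mathsf K_l(x,x)/(n-l)$.
\end{enumerate}
In both cases, the coefficients of all $n$ conditional densities take $O(n^3)$ arithmetic operations to compute from the integrals and function values.
\end{lemma}

\begin{proof}
In (a), multilinearity shows that the density of $(\xi_1,\dots,\xi_{j-1})$ is proportional to $\det\Gamma$, so $\Gamma$ is almost surely invertible. Expand the next such determinant along row $j$ and divide.

In (b), the product of determinants integrates to $n!\det\Gamma$, so $\Gamma$ is invertible and the density is $\det[\mathsf K_0(\xi_i,\xi_j)]/n!$. The kernel $\mathsf K_0$ is idempotent and has trace $n$. Integrating out one variable at a time therefore shows that $(\xi_1,\dots,\xi_l)$ has density $\{(n-l)!/n!\}\det[\mathsf K_0(\xi_i,\xi_j)]_{i,j\le l}$. Ratios of consecutive determinants are the stated Schur complements.

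Each draw changes the matrix of coefficients by rank one, which costs $O(n^2)$.
\end{proof}

\begin{lemma}\label{lem:eig}
Let $Z\sim\HGIG(q,I,C)$. The unordered eigenvalues of $Z^{-1}$ have PDF proportional to $\det[f_i(\lambda_j)]\det[g_i(\lambda_j)]$ on $(0,\infty)^d$. Here $f_i(\lambda)=\lambda^{-q-i}e^{-1/\lambda}$, and the $g_i$ are the functions $\lambda^le^{-c\lambda}$, where $c$ is an eigenvalue of $C$ and the integer $l\ge0$ is less than its multiplicity. If $C$ has distinct eigenvalues $c_1,\dots,c_d$, then, up to a factor that depends only on $d$,
\begin{equation}\label{eq:Z}
\mathcal Z_q(I,C)\propto\det[\phi_{q+k-1}(c_j)]_{j,k=1}^d/\Delta(c).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Y=Z^{-1}$ has PDF $\mathcal Z_q(I,C)^{-1}(\det Y)^{-q-d}\exp\{-\tr Y^{-1}-\tr(CY)\}$. Passing to eigenvalues contributes $\Delta(\lambda)^2$. The Harish-Chandra--Itzykson--Zuber formula \citep{iz} states that the Haar average of $\exp\{-\tr(CU\diag(\lambda)U^*)\}$ is a constant times $\det[e^{-c_i\lambda_j}]/\{\Delta(c)\Delta(\lambda)\}$. When some $c_i$ coincide, continuity replaces the repeated rows by successive derivatives in $c$. This gives the PDF, and integrating it gives \eqref{eq:Z}.
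\end{proof}

The change of variables in the next lemma is classical; see \citet{fr}. Let $B$ be diagonal, with distinct eigenvalues $0<b_1<\dots<b_r$ of multiplicities $m_1,\dots,m_r$, and put $b_{r+1}=\infty$. Let $w$ belong to $\R^d$ (case $\delta=1$) or $\C^d$ (case $\delta=2$). Describe its projection on the $i$th eigenspace by a squared length $s_i>0$ and a direction.

\begin{lemma}\label{lem:rank}
The eigenvalues of $B+ww^*$ are the $b_i$, with multiplicities $m_i-1$, and one point $z_j$ in each interval $(b_j,b_{j+1})$. The map $s\mapsto z$ is a bijection onto the product of these intervals, with inverse
\begin{equation}\label{eq:s}
s_i=-\prod_j(b_i-z_j)\Big/\prod_{l\ne i}(b_i-b_l).
\end{equation}
Up to constants and uniform measures for the directions,
\begin{align}
\mathrm dw&\propto\Delta(z)\prod_{i,j}|z_j-b_i|^{\delta m_i/2-1}\dd z,\label{eq:dw}\\
\mathcal Z_q(I,B+ww^*)\dd w&\propto\det[\psi_k(z_j)]_{j,k=1}^r\prod_j|\det(z_jI-B)|^{\delta/2-1}\dd z.\label{eq:Zdw}
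\end{align}
Here $\psi_1,\dots,\psi_r$ is a basis of the functions in $\operatorname{span}(\phi_q,\dots,\phi_{q+d-1})$ that vanish to order at least $m_i-1$ at every $b_i$.
\end{lemma}

\begin{proof}
The characteristic polynomial of $B+ww^*$ is $\det(zI-B)\{1-\sum_is_i/(z-b_i)\}$. The expression in braces has one zero in each interval, and its residues give \eqref{eq:s}. Conversely, \eqref{eq:s} is positive for every $z$ in the product of intervals. Since $\partial s_i/\partial z_j=s_i/(z_j-b_i)$, Cauchy's determinant gives $\mathrm ds=\{\Delta(z)/\Delta(b)\}\dd z$. Polar coordinates contribute $\prod_is_i^{\delta m_i/2-1}$, which proves \eqref{eq:dw}.

Now take the limit of \eqref{eq:Z} at the eigenvalues of $B+ww^*$. The denominator becomes a constant times $\Delta(z)\prod_{i,j}|z_j-b_i|^{m_i-1}$. In the numerator, $d-r$ rows consist of the derivatives of orders $0,\dots,m_i-2$ at the $b_i$. These rows are linearly independent because $\mathcal Z_q>0$. Column operations thus reduce the numerator to a constant times $\det[\psi_k(z_j)]$. Multiplying by \eqref{eq:dw} gives \eqref{eq:Zdw}.
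\end{proof}

The last lemma is equivalent to the Gaussian bordering identity in Corollary~4.1 of \citet{bl}. We include a short proof.

\begin{lemma}\label{lem:bl}
Let $H$ range over real symmetric matrices, $N$ over real skew-symmetric matrices, and $a$ over $\R^d$. The image of $\mathrm dH$ under $H\mapsto H^2$ equals the image of $\mathrm dN\dd a$ under $(N,a)\mapsto NN^\top+aa^\top$.
\end{lemma}

\begin{proof}
Both measures are invariant under orthogonal conjugation. At $\diag(\lambda)$ with all $\lambda_i>0$, both have Laplace transform $\prod_i(\pi/\lambda_i)^{1/2}\prod_{i<j}\{\pi/(\lambda_i+\lambda_j)\}^{1/2}$.
\end{proof}

\subsection{Proofs of Propositions}\label{app:proofs}

From $\phi_{-1/2}(t^2)=\sqrt\pi\,e^{-2t}/t$ and $\phi_{\nu+1}(t^2)=\int_t^\infty2s\,\phi_\nu(s^2)\dd s$, induction gives
\begin{equation}\label{eq:P}
t\,\phi_{m-1/2}(t^2)=\sqrt\pi\,e^{-2t}P_m(t),\qquad m\ge0.
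\end{equation}
The polynomial $P_m$ is monic of degree $m$, and it is divisible by $t$ when $m\ge1$.

\begin{proof}[Proof of Proposition~\ref{prop:msh}]
\textbf{Part (a):} Let $\Lambda$ be Hermitian with positive eigenvalues $\lambda_j$. Inversion and congruence give $\mathcal Z_{\pm1/2}(\Lambda,\Lambda)=(\det\Lambda)^{-1/2}\mathcal Z_{1/2}(I,\Lambda^2)$. By \eqref{eq:Z} and \eqref{eq:P},
$$
e^{2\tr\Lambda}\mathcal Z_{\pm1/2}(\Lambda,\Lambda)\propto\frac{\Delta(\lambda)}{\Delta(\lambda_1^2,\dots,\lambda_d^2)}\prod_j\lambda_j^{-1/2}
=\prod_j\lambda_j^{-1/2}\prod_{i<j}(\lambda_i+\lambda_j)^{-1}\propto\int e^{-\tr(\Lambda H^2)}\dd H.
$$
(This simplification of the constant at order $1/2$ is known for the generalized Br\'ezin--Gross--Witten model; see \citealp{alex}.) Divide the identity at $\Lambda=\Omega+\Theta$ by the identity at $\Lambda=\Omega$. This shows that $Z+Z^{-1}-2I$ and $H^2$ have the same Laplace transform at every positive-semidefinite $\Theta$.

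\textbf{Part (b):} The preimages of $U\diag(y)U^*$ under $Z\mapsto Z+Z^{-1}-2I$ are the $2^d$ matrices $U\diag(x)U^*$ with $x_j=(1+\theta_j)/(1-\theta_j)$. The conditional probability of a preimage is proportional to its PDF divided by the Jacobian. The derivative of the map is $E\mapsto E-Z^{-1}EZ^{-1}$, so the Jacobian is $\prod_{i,j}|1-(x_ix_j)^{-1}|$. The exponential factor of the PDF is the same at all preimages. Using
$$
x_ix_j-1=\frac{2(\theta_i+\theta_j)}{(1-\theta_i)(1-\theta_j)}
$$
and dropping factors that do not depend on $\epsilon$, we obtain the weight
$$
\frac{\prod_jx_j^{q+d}}{\prod_{i,j}|x_ix_j-1|}\propto\prod_jx_j^q\prod_{i<j}(\theta_i+\theta_j)^{-2}.
$$
We have $x_j^q=(1+2q\theta_j)(1-\theta_j^2)^{-1/2}$. Multiplying by $\prod_{i<j}(\theta_j^2-\theta_i^2)$, which is positive and free of $\epsilon$, gives \eqref{eq:signs}.

\textbf{Part (c):} If $d$ is odd, add a fixed coordinate $\theta_0=0$. This does not change the second product in \eqref{eq:signs}. By Schur's identity \citep[Section III.8]{mac}, that product equals $\Pf[k_{ij}]$, where $k_{ij}=(\theta_j-\theta_i)/(\theta_j+\theta_i)$ for $i\ne j$ and $k_{ii}=0$.

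Let $\mathbb E_0$ denote expectation under independent signs with probabilities $(1+2q\theta_j)/2$. Every index occurs exactly once in each term of a Pfaffian, so
$$
\mathbb E_0\left(\Pf[k_{il}]\mid\epsilon_1,\dots,\epsilon_{j-1}\right)=\Pf\Gamma,\qquad\Gamma_{il}=\mathbb E_0(k_{il}\mid\epsilon_1,\dots,\epsilon_{j-1}).
$$
This number is positive, and each entry of $\Gamma$ is a sum of at most four terms. Expanding along index $j$ shows that, under \eqref{eq:signs}, the probability of $\epsilon_j$ given the previous signs is
$$
\frac{1+2q\theta_j}{2}\sum_{l}\mathbb E_0(k_{jl}\mid\epsilon_1,\dots,\epsilon_j)\,(\Gamma^{-1})_{lj}.
$$
Each draw changes one row and one column of $\Gamma$, so its inverse can be updated in $O(d^2)$ operations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rec}]
\textbf{The expansion:} The symmetric polynomial $D_n$ has degree at most $n$ in each eigenvalue. Hence it has total degree at most $n$ in the elementary symmetric functions. For $\Omega+uu^*$, these functions are affine in $(|u_1|^2,\dots,|u_d|^2)$. This gives the stated form.

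To see that $\rho_\kappa\ge0$, note that the linear map taking $P_m$ to $P_{m+1}$ sends $t^l$ to $\sum_{j\le l}(l!/j!)2^{j-l}t^{j+1}$. Up to a shift and positive scalings of rows and columns, its matrix is a triangular matrix of ones. All its minors are therefore nonnegative. Start from $\det[P_{k-1}(t_j)]=\Delta(t)$ and apply the Cauchy--Binet formula $n$ times. It follows that $\det[P_{n+k-1}(t_j)]$ is a nonzero, nonnegative combination of determinants $\det[t_j^{l_k}]$ with $l_1<\dots<l_d$. That is, $D_n$ is a nonnegative combination of Schur polynomials, and $\rho_0=D_n(\Omega)>0$.

By Schur--Weyl duality, a Schur polynomial of degree $m$ in the eigenvalues of $\Theta$ is a positive multiple of $\tr(\Pi\,\Theta^{\otimes m})$ for an orthogonal projection $\Pi$. For $\Theta=VV^*$ with $V=(\Omega^{1/2}\ \ u)$, this trace is the squared Frobenius norm of $\Pi V^{\otimes m}$. Thus $D_n(\Omega+uu^*)$ is a sum of squared moduli of polynomials in $u$. It does not depend on the phases of the $u_i$. Averaging over the phases removes the cross terms and leaves nonnegative coefficients.

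\textbf{The mixture:} As in \citet{pj}, we write a power of the variable as an integral: $\det Z=\pi^{-d}\int_{\C^d}\exp(-w^*Z^{-1}w)\dd w$. Hence $\HGIG(q,I,\Omega^2)$ is a mixture of the $\HGIG(q-1,I,\Omega^2+ww^*)$, with mixing PDF proportional to $\mathcal Z_{q-1}(I,\Omega^2+ww^*)$.

Suppose first that the $\omega_i$ are distinct, and label them in increasing order. Let $t_j^2$ be the eigenvalues of $\Omega^2+ww^*$. By \eqref{eq:Zdw} and \eqref{eq:P}, the phases of $w$ are independent and uniform, and $t$ has PDF proportional to
$$
\det[P_{n+k-1}(t_j)]\,e^{-2\sum_jt_j},\qquad\omega_1<t_1<\omega_2<\dots<\omega_d<t_d.
$$
The vector $u$ in the statement has PDF proportional to $D_n(\Omega+uu^*)e^{-2\|u\|^2}$. By \eqref{eq:dw}, the eigenvalues of $\Omega+uu^*$ have this same distribution. Applying \eqref{eq:s} to both perturbations with the same $t$ gives
$$
\frac{|w_i|^2}{|u_i|^2}=\frac{\prod_j(\omega_i+t_j)}{\prod_{l\ne i}(\omega_i+\omega_l)}=2\omega_i\,\frac{\det(\omega_iI+\Omega+uu^*)}{\det(\omega_iI+\Omega)},
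$$
which is \eqref{eq:w}. Finally, the weights of $\kappa$, the map \eqref{eq:w}, and the HGIG distributions are continuous in the parameters. The result thus extends to repeated $\omega_i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
For real $S\succ0$ and $0\preceq M\prec I$, define
$$
F(S,M)=(\det S)^{2p-(d+1)/2}\det(I-M)^{p-(d+1)/2}\exp\{-\tr(AS+BT)\},
$$
where $T=S^{-1/2}(I-M)^{-1}S^{-1/2}$. Set $F=0$ elsewhere. We compute both sides of the claimed representation in terms of $F$. For $d=1$, the computation is the one behind Nicholson's formula for $K_p^2$ \citep[Section 13.72]{watson}.

\textbf{The real side:} Take two independent $\MGIG(p,A,B)$ matrices and write them as $S^{1/2}(I\pm H)S^{1/2}$, with $H$ symmetric and $H^2\prec I$. The Jacobian is proportional to $(\det S)^{(d+1)/2}$. The product of their determinants is $(\det S)^2\det(I-H^2)$, and the average of their inverses is $S^{-1/2}(I-H^2)^{-1}S^{-1/2}$. Therefore $(S,H)$ has PDF proportional to $F(S,H^2)$.

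\textbf{The Hermitian side:} Because $A$, $B$, and $w$ are real, the unnormalized joint measure of $(Z,w)$ is
$$
(1+w^\top B^{-1}w)^{-p-1/2}(\det Z)^{2p-d}\exp\{-\tr(AS+BR)-w^\top Rw\}\dd Z\dd w.
$$
Put $v=Lw$. We have $LBL=R$ and $LR^{-1}L=B^{-1}$, so
$$
v^\top Bv=w^\top Rw,\qquad v^\top R^{-1}v=w^\top B^{-1}w,\qquad\mathrm dw\propto(\det R)^{-1/2}\dd v.
$$
In particular, the exponent is $-\tr(AS+BT)$ with $T=R+vv^\top$.

Next, write $Z=S^{1/2}(I+\mathrm iN)S^{1/2}$, where $N$ is real and skew-symmetric. Positive definiteness is equivalent to $S\succ0$ and $Q=I-NN^\top\succ0$. Since $(I+\mathrm iN)(I-\mathrm iN)=Q$,
$$
R=S^{-1/2}Q^{-1}S^{-1/2},\qquad\det Z=\det S\,(\det Q)^{1/2},\qquad\mathrm dZ=(\det S)^{(d-1)/2}\dd S\dd N.
$$
Substitute $v=S^{-1/2}Q^{-1/2}y$, so that $\mathrm dv=(\det R)^{1/2}\dd y$. The measure becomes a constant times
$$
(1+\|y\|^2)^{-p-1/2}(\det S)^{2p-(d+1)/2}(\det Q)^{p-d/2}\exp\{-\tr(AS+BT)\}\dd S\dd N\dd y.
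$$
Finally, let $a=(1+\|y\|^2)^{-1/2}Q^{1/2}y$. This maps $\R^d$ bijectively onto $\{a:aa^\top\prec Q\}$, and
\begin{gather*}
I-M=Q^{1/2}(I+yy^\top)^{-1}Q^{1/2}=Q-aa^\top,\qquad\det(I-M)=\frac{\det Q}{1+\|y\|^2},\\
\mathrm da=(\det Q)^{1/2}(1+\|y\|^2)^{-(d+2)/2}\dd y.
\end{gather*}
Thus $M=NN^\top+aa^\top$, and the measure is a constant times $F(S,NN^\top+aa^\top)\dd S\dd N\dd a$.

\textbf{Comparison:} By Lemma~\ref{lem:bl}, this measure has finite mass, so \eqref{eq:mix} is proper. By the same lemma, $(S,M)$ has the distribution that $(S,H^2)$ has on the real side. In particular, the eigenvalues of $M$ are almost surely distinct and in $(0,1)$.

On the real side, the PDF takes the same value at all $2^d$ symmetric square roots of $H^2$. Their conditional probabilities are therefore inversely proportional to the Jacobian $\prod_{i\le j}|\epsilon_ih_i+\epsilon_jh_j|$ of $H\mapsto H^2$. Since $|\epsilon_ih_i+\epsilon_jh_j|\,|\epsilon_ih_i-\epsilon_jh_j|$ does not depend on the signs, this is the stated distribution of $\epsilon$.
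\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orbit}]
\textbf{Step 1: reduction to an interlacing array.} Let $Y_k=U_k\diag(\lambda^{(k)})U_k^*$ be the leading $k\times k$ block of $Y$. Write the first $k$ entries of the next column as $U_k\beta$. Expanding the characteristic polynomial of $Y_{k+1}$ gives
$$
|\beta_i|^2=-\prod_j(\lambda_i^{(k)}-\lambda_j^{(k+1)})\Big/\prod_{l\ne i}(\lambda_i^{(k)}-\lambda_l^{(k)}).
$$
Under the invariant measure, $(\lambda^{(1)},\dots,\lambda^{(d-1)})$ is uniform among arrays with $\lambda^{(d)}=\lambda$ whose consecutive rows interlace \citep{bary}. Given the array and $Y_k$, the phases of $\beta$ are independent and uniform, by invariance under conjugation with unitary matrices that act on the first $k$ coordinates and commute with $Y_k$. The factor $\exp\{-\sum_kc_kY_{kk}\}$ depends only on the array, because $Y_{kk}=\tr Y_k-\tr Y_{k-1}$.

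It is therefore enough to draw the array, add uniform phases, and rebuild $Y$. We have $U_{k+1}=(U_k\oplus1)V_k$, where column $j$ of $V_k$ is the normalization of the vector with entries $\beta_i/(\lambda_j^{(k+1)}-\lambda_i^{(k)})$, $i\le k$, and last entry $1$. Each row of $U_{k+1}$ needs at most one product of a vector with a Cauchy matrix, which takes $O(k\log^2(2k))$ operations \citep{gera}. Rebuilding $Y$ costs $O(d^3\log^2(2d))$ in total.

\textbf{Step 2: paths.} Let $n_k(x)$ count the entries of $\lambda^{(k)}$ that exceed $x$, with $n_0=0$. Interlacing means that $n_k(x)-n_{k-1}(x)\in\{0,1\}$. Say that \emph{lane} $k$ is occupied at \emph{time} $x$ if this difference is one. All $d$ lanes are occupied at time zero. At each time $\lambda_i^{(k)}$, a particle jumps from lane $k$ to the empty lane $k+1$, or exits if $k=d$. Up to null sets, this identifies arrays with systems of $d$ disjoint paths that exit at times $\lambda_1,\dots,\lambda_d$.

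The entry $Y_{kk}$ is the total time during which lane $k$ is occupied. The density of the jump times is thus a product over paths, in which a stay of length $x$ in lane $k$ has weight $e^{-c_kx}$. The total weight of single paths from $(x,k)$ to $(x',k')$ is
$$
G\{(x,k),(x',k')\}=\mathbf 1(x\le x')\,\big(e^{(x'-x)J}\big)_{kk'},
$$
where $J$ is bidiagonal with $J_{kk}=-c_k$ and $J_{k,k+1}=1$.

A \emph{box} is a time interval, drawn horizontally, times a set of consecutive lanes, drawn with the lowest at the bottom. Paths enter a box at \emph{sources} on its left and bottom sides. They leave at \emph{sinks} on its top and right sides. The weights and the disjointness constraint factor over boxes. Hence, given all sources and sinks in a partition into boxes, the interiors are independent, and each has the product density above.

Order the sources down the left side and then along the bottom. Order the sinks along the top and then down the right side. The total weight of disjoint path systems in the box is
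\begin{equation}\label{eq:lgv}
\det[G(s_i,t_j)],
\end{equation}
where $s_i$ and $t_j$ are the sources and sinks \citep{km,gv}. Indeed, exchanging the tails of two paths at the first meeting preserves the weight and Lebesgue measure and reverses the sign in the expanded determinant. Only disjoint systems remain, and planarity forces them to join $s_i$ to $t_i$.

\textbf{Step 3: cutting a box.} Suppose that the sources and sinks of a box are known. A \emph{time cut} divides it at a given time and draws the lanes occupied at that time. A \emph{lane cut} divides it between lanes $k$ and $k+1$ and draws the times of the jumps between these lanes.

In both cases, paths cross from the first part to the second. The number $n$ of crossings is the number of known sources minus the number of known sinks in the first part. The density of the crossing points $\xi_1,\dots,\xi_n$ is proportional to the product of the determinants \eqref{eq:lgv} for the two parts. The crossing points index $n$ consecutive columns of the first determinant and $n$ consecutive rows of the second, in the same order. The other columns and rows are fixed. They have full rank, since the box almost surely has positive weight. Gaussian elimination therefore reduces the density to
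$$
\text{constant}\times\det[f_i(\xi_j)]\det[g_i(\xi_j)].
$$
Here each $f_i$ is a linear combination of the $G(s,\cdot)$ over known sources of the first part, and each $g_i$ is a linear combination of the $G(\cdot,t)$ over known sinks of the second. Lemma~\ref{lem:chain}(b) draws the crossing points.

\textbf{Step 4: the cost of a cut.} Suppose that the box has $O(m)$ lanes, sources, and sinks, and put $\mu=m\log^2(2m)$. We show that a cut costs $O(m^2\mu)$. Restrict $J$ to the lanes of the box and renumber them $1,\dots,m'$.

A vector can be multiplied by $e^{xJ}$ at cost $O(\mu)$. To see this, let $\pi_k(\zeta)=\prod_{l<k}(\zeta+c_l)$, and identify a row vector $\alpha$ with $\sum_k\alpha_k\pi_k$ modulo $\pi_{m'+1}$. Since $\zeta\pi_k=\pi_{k+1}-c_k\pi_k$, the matrix $J$ acts as multiplication by $\zeta$. So $e^{xJ}$ acts as multiplication by the Hermite interpolant of $e^{x\zeta}$ at the nodes $-c_l$. Hermite interpolation, modular multiplication, and conversion to and from the basis $(\pi_k)$ each cost $O(\mu)$; see \citet[Chapters 8--10]{gg} and \citet{bs}. Column vectors are handled by reversing the order of the lanes.

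All values $G(s,t)$ thus cost $O(m^2\mu)$, and the elimination costs $O(m^3)$. In a time cut, the $f_i$ and $g_i$ are functions on $O(m)$ lanes, and the remaining work is within the same bound.

In a lane cut, a path from a source $s$ of the lower part to a sink $t$ of the upper part crosses exactly once. Hence $\int G\{s,(\xi,k)\}G\{(\xi,k+1),t\}\dd\xi=G(s,t)$, and the matrix $\Gamma$ of Lemma~\ref{lem:chain}(b) costs $O(m^3)$. Now consider one pair of linear combinations
$$
f(\xi)=\sum_s\alpha_sG\{s,(\xi,k)\},\qquad g(\xi)=\sum_t\alpha'_tG\{(\xi,k+1),t\}.
$$
Let $\mathbf f(x)$ be the row vector with entries $\sum_s\alpha_sG\{s,(x,l)\}$ for $l\le k$ and zeros elsewhere. Let $\mathbf g(x)$ be the column vector with entries $\sum_t\alpha'_tG\{(x,l),t\}$ for $l>k$ and zeros elsewhere. If no source or sink has its time strictly between $x$ and $x'$, splitting paths at their crossing gives
$$
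\int_x^{x'}f(\xi)g(\xi)\dd\xi=\mathbf f(x)\,e^{(x'-x)J}\,\mathbf g(x').
$$
Forward and backward sweeps therefore tabulate $\mathbf f$, $\mathbf g$, and the antiderivative of $fg$ at all source and sink times, at cost $O(m\mu)$. After that, $f$, $g$, and this antiderivative can be evaluated anywhere at cost $O(\mu)$.

The kernel $\mathsf K_0$ is a sum of $n$ such products, and each draw appends one more. Finding the new product, tabulating it, and evaluating the next CDF each cost $O(m\mu)$. These CDFs are piecewise elementary. There are $n=O(m)$ draws, which proves the bound $O(m^2\mu)$.

\textbf{Step 5: the order of the cuts.} Call the sources and sinks on the bottom and top sides of a box its \emph{marks}. Their times are almost surely distinct. Let $\ell_0$ be the power of two in $[d,2d)$. For $\ell=\ell_0,\ell_0/2,\dots,1$, we maintain a partition of the lanes into at most $\ell_0/\ell$ strips, and of the strips into a total of $N_\ell$ boxes. Each box has at most $\ell$ lanes and at most $\ell$ marks. We start with the single box $[0,\lambda_d+1]\times\{1,\dots,d\}$.

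To pass from $\ell$ to $\ell/2$, first halve every strip that has more than $\ell/2$ lanes, by a lane cut in each of its boxes. A box has at most $2\ell$ sources, so each part has at most $3\ell$ marks. Then, while some box has more than $\ell/2$ marks, make a time cut midway between two consecutive marks so as to divide them as evenly as possible. The position of every cut depends only on values already drawn, so Steps 2 and 3 apply.

Every box produced by these time cuts has at least $\ell/4$ marks. There are at most $2\ell_0/\ell$ strips, each with at most $2d$ marks. Consequently,
$$
N_{\ell/2}\le2N_\ell+16\ell_0^2/\ell^2,
$$
and induction gives $N_\ell\le8\ell_0^2/\ell^2$. Each cut adds one box, so this stage makes $O(d^2/\ell^2)$ cuts. Each costs $O(\ell^3\log^2(2\ell))$ and uses $O(\ell)$ uniform variables. Summing over $\ell$ gives a cost of $O(d^3\log^2(2d))$ and $O(d^2)$ uniform variables.

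When $\ell=1$, all strips are single lanes and the whole array is known. Each of its $d(d-1)/2$ free entries was drawn by one inversion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
A real congruence, computed with two spectral decompositions, reduces the problem to $A=I$ and $B=\Omega^2$. By Proposition~\ref{prop:pair}, it suffices to draw $w$, $Z$, and $\epsilon$ from their stated distributions.

\textbf{The vector $w$:} Apply Lemma~\ref{lem:rank} with $\delta=1$ and $q=2p$. Since $\det(B+ww^\top)\propto\prod_jz_j$, the PDF \eqref{eq:mix} corresponds to independent uniform directions and a PDF for $z$ proportional to
$$
\det\left[\psi_k(z_j)\,z_j^{-p-1/2}\,|\det(z_jI-B)|^{-1/2}\right]_{j,k=1}^r,\qquad z_j\in(b_j,b_{j+1}).
$$
The entries are integrable. They are $O(|z-b_i|^{m_i/2-1})$ near $b_i$, and at infinity they are bounded by a power of $z$ times $e^{-2\sqrt z}$. Because $\phi_\nu'=-\phi_{\nu-1}$, a basis $(\psi_k)$ is found with $O(d^2)$ Bessel function values and $O(d^3)$ operations. Lemma~\ref{lem:chain}(a) then draws $z$ with $r^2$ integrals and $r\le d$ inversions, all of the form \eqref{eq:integral}. Equation \eqref{eq:s} and normalized Gaussian vectors give $w$. The cost is $O(d^3)$.

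\textbf{The matrix $Z$:} Write $B+ww^\top=O\diag(c)O^\top$ and $Y=O^\top Z^{-1}O$. In Lemma~\ref{lem:eig}, each product $f_ig_j$ has the form $\lambda^{-\nu-1}e^{-1/\lambda-c_k\lambda}$, which is $\phi_\nu(c_k)$ times a scalar GIG PDF. Lemma~\ref{lem:chain}(b) therefore draws the eigenvalues of $Y$ with $d$ inversions. Each CDF is a linear combination of $d^2$ scalar GIG CDFs, so the cost is $O(d^3)$. The eigenvalues are almost surely distinct. Given them, $Y$ has the distribution in Proposition~\ref{prop:orbit}, which takes $d(d-1)/2$ more inversions and costs $O(d^3\log^2(2d))$.

\textbf{The signs:} For $i<j$, the sign of $\epsilon_jh_j-\epsilon_ih_i$ is $\epsilon_j$. Hence
$$
|\Delta(\epsilon_1h_1,\dots,\epsilon_dh_d)|=\det\left[\epsilon_j^{\,j-1}(\epsilon_jh_j)^{k-1}\right]_{j,k=1}^d,
$$
and Lemma~\ref{lem:chain}(a) draws $\epsilon$ with $d$ uniform variables at cost $O(d^3)$.

The remaining formulas in Proposition~\ref{prop:pair} need a fixed number of matrix products and spectral decompositions. The number of inversions is at most $d+d+d(d-1)/2=d(d+3)/2$. No draw is rejected, and none of the bounds depends on $p$, $A$, or $B$.
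\end{proof}

\subsection{Algorithms}\label{app:alg}

\begin{algorithm}[H]
\caption{rhgig.half: one draw from $\HGIG(q,A,B)$ for half-integer $q$}\label{alg:half}
\begin{algorithmic}
\If{$q<0$}
\State \Return $\mathrm{rhgig.half}(-q,B,A)^{-1}$
\EndIf
\State Write $A^{1/2}BA^{1/2}=V\Omega^2V^*$ and set $g\gets A^{-1/2}V$
\If{$q=1/2$}
\State Draw $Z_0\sim\HGIG(1/2,\Omega,\Omega)$ by Proposition~\ref{prop:msh} and set $Z\gets\Omega^{1/2}Z_0\Omega^{1/2}$
\Else
\State Draw $w$ by Proposition~\ref{prop:rec} and set $Z\gets\mathrm{rhgig.half}(q-1,I,\Omega^2+ww^*)$
\EndIf
\State \Return $gZg^*$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{rmgig: two independent draws from $\MGIG(p,A,B)$ for $p\in\R$}\label{alg:real}
\begin{algorithmic}
\State Write $A^{1/2}BA^{1/2}=V\Omega^2V^\top$ and set $g\gets A^{-1/2}V$, $B\gets\Omega^2$
\State Draw $z$ by Lemmas~\ref{lem:rank} and~\ref{lem:chain}(a), and form $w$ from \eqref{eq:s} and uniform directions
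\State Write $B+ww^\top=O\diag(c)O^\top$
\State Draw $\lambda$ by Lemmas~\ref{lem:eig} and~\ref{lem:chain}(b), with $q=2p$ and $C=\diag(c)$
\State Draw $Y$ given $\lambda$ by Proposition~\ref{prop:orbit} and set $Z\gets OY^{-1}O^\top$
\State Compute $S$ and $M$, draw $\epsilon$ by Lemma~\ref{lem:chain}(a), and form $X_\pm$ as in Proposition~\ref{prop:pair}
\State \Return $gX_+g^\top$ and $gX_-g^\top$
\end{algorithmic}
\end{algorithm}

\end{document}
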